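# How Cross-Covariances Determine the Roughness of Vector Gaussian Processes on Product Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The roughness of a Gaussian process is commonly measured by the fractal dimensions of its graph, range and level sets. For vector processes, the available formulas assume independent components, increments that stay uniformly far from linear dependence, or an exact scaling law.

We remove these restrictions for processes that are isotropic on a sphere and stationary on a Euclidean space. For any number $p$ of components and every Hölder continuous matrix-valued kernel, one determinant integral gives the covering numbers of the range and graph at all small scales, up to logarithmic factors. It therefore gives their Hausdorff and packing dimensions. Under an integrability condition, it also gives the dimension of typical level sets.

The reason is a rigidity property of stationary kernels. At resolution $r$, the covariance ellipsoids of the increments take only $O(\log^p(1/r))$ essentially different shapes. This order is optimal, and the bound fails without stationarity.

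## 1 Introduction

### 1.1 Context

Porcu, Peron, Massa and Emery (2024) characterize the Sobolev smoothness of matrix-valued kernels on $\mathbb S^d\times\mathbb R^k$ through their Gegenbauer–Hermite spectrum. They leave open the question that motivates their work: how do the entries of the kernel combine to determine the regularity of the vector process itself? For scalar processes on spheres and related products, see Lang and Schwab (2015), Clarke De la Cerda et al. (2018) and Alegría et al. (2026).

This paper answers the question, with regularity measured by fractal dimension.

### 1.2 Why Dimension? Why Stationarity?

A vector function lies in a Hölder or Sobolev space exactly when each component does, so these spaces see only the diagonal of the kernel. Fractal dimension, a standard measure of roughness in spatial statistics (Gneiting et al., 2012), also sees the cross-covariances. Example 4.1 shows that it is not determined even by the regularity exponents of all linear combinations of the components.

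The increment of a vector process over a given lag is spread over an ellipsoid. These ellipsoids may be very thin, and their axes may turn as the lag varies. Measuring a union of thin ellipsoids with many orientations is a problem of Kakeya type, as Example 4.3 makes precise. Our main finding is that stationarity leaves room for very few orientations.

### 1.3 Challenges and Contribution

Adler (1977) and Xue and Xiao (2011) compute dimensions for independent, identically distributed components. Hakiki et al. (2026) study the critical case for hitting points in that setting.

The closest results for dependent components are those of Cuzick (1978), corrected and extended by Xiao (1995). They require a power-law index for each component, and the condition
$$\det\Gamma\ \ge\ c\prod_{i=1}^p\Gamma_{ii}$$
on the covariance matrix $\Gamma$ of the increments. Under this condition, the answer is the same as for independent components. Sönmez (2018) treats operator-self-similar fields, whose ellipsoids are organized by a scaling matrix. We know of no earlier formula valid for arbitrary stationary cross-covariances.

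Our contributions are the following.

**a)** Theorem 3.1 bounds the number of shapes of the increment ellipsoids, with the optimal order.

**b)** Theorem 3.2 gives the covering numbers and dimensions of the range and graph.

**c)** Theorem 3.3 treats level sets.

**d)** Theorem 3.4 allows arbitrary compact index sets and continuous mean functions, and Corollary 3.5 derives a comparison principle.

### 1.4 Outline and Notation

Section 2 sets up the problem and Section 3 states the results. Sections 4 and 5 contain examples and conclusions. The proofs are in Appendix A.

We write $P\preceq Q$ when $Q-P$ is positive semidefinite. Positive definite matrices $P,Q$ are *$a$-equivalent* if $a^{-1}P\preceq Q\preceq aP$. We set $|z|_Q=(z^\top Q^{-1}z)^{1/2}$.

The least number of sets of diameter at most $r$ that cover $S$ is $N_r(S)$. Hausdorff and packing dimensions are $\dim_H$ and $\dim_P$. Unless stated otherwise, $0<r\le 1/e$ and
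$$L=\log(1/r).$$
The constants $c,C>0$ are deterministic. They may depend on the kernel and the index set, but not on the scales $r,\delta$. We write $\asymp$ for equality up to such constants. "Almost surely, for small $r$" means for all $r$ below a positive random threshold.

## 2 Vector Gaussian Processes and Their Variograms

Let $\Upsilon=\mathbb S^d\times\mathbb R^k$, where either factor may be omitted. For $x,y\in\Upsilon$, let $\theta$ be the angle between their spherical coordinates and $h$ the difference of their Euclidean coordinates. Their *lag* is $\tau=(\theta,h)$, and their Riemannian distance is $\rho(x,y)=|\tau|$.

Let $Z:\Upsilon\to\mathbb R^p$ be a zero-mean Gaussian process with continuous kernel
$$\operatorname{cov}(Z(x),Z(y))=K(\cos\theta,h).$$
Its *variogram* is the covariance matrix of $Z(x)-Z(y)$:
$$\Gamma(x,y)=\Gamma(\tau)=2K(1,0)-K(\cos\theta,h)-K(\cos\theta,h)^\top.$$
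This formula defines $\Gamma(\tau)$ for all $\tau\in\mathbb R^{1+k}$. Put
$$\gamma=\operatorname{tr}\Gamma,\qquad \Gamma_r=\Gamma+r^2I.$$
Our only standing assumption is Hölder continuity: for some $M>0$ and $0<\beta\le1$,
$$\gamma(\tau)\le M|\tau|^{2\beta}.\tag{1}$$
We work with a continuous version of $Z$. The matrices $\Gamma(\tau)$ may be singular.

The triangle inequality in $L^2$ gives
$$\Gamma_r(x,y)\preceq2\Gamma_r(x,w)+2\Gamma_r(w,y).\tag{2}$$
A Gaussian integration gives, for $z\in\mathbb R^p$,
$$\mathbb E\exp\Big(-\frac{|z+Z(x)-Z(y)|^2}{2r^2}\Big)=\frac{r^p}{\sqrt{\det\Gamma_r(x,y)}}\exp\Big(-\frac12|z|^2_{\Gamma_r(x,y)}\Big).\tag{3}$$

Restricting the spherical coordinate to a great circle, parametrized by arc length, produces a stationary process on $\mathbb R^{1+k}$. By Cramér's theorem (Yaglom, 1987), its covariance is the Fourier transform of a finite measure $F$ with Hermitian positive semidefinite values. Hence
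$$\Gamma(\tau)=\int g_\omega(\tau)\operatorname{Re}F(d\omega),\qquad g_\omega(\tau)=|e^{i\langle\omega,\tau\rangle}-1|^2.$$
Write the density $S$ of $\operatorname{Re}F$ with respect to its trace as $\sum_j(S^{1/2}e_j)(S^{1/2}e_j)^\top$, where $(e_j)$ is the standard basis. Normalizing these vectors yields a positive measure $\lambda$ on $\mathbb R^{1+k}\times\mathbb S^{p-1}$ such that
$$\Gamma(\tau)=\int g_\omega(\tau)\,vv^\top\,\lambda(d\omega,dv).\tag{4}$$

## 3 Understanding Roughness through the Matrix Variogram

The argument has four steps.

> **The Route to Roughness**
>
> 1. Write the variogram as a mixture of rank-one waves, as in (4).
> 2. Deduce that it takes few shapes.
> 3. Select the shape that contributes most to a determinant integral.
> 4. Cover the sample path by ellipsoids of that shape.

### 3.1 Counting the Shapes

**Theorem 3.1.** *There is a constant $a_p$, depending only on $p$, with the following property. For every $T>0$ and every $r$, there is a set $\mathcal E_r$ of matrices $E\succeq r^2I$ such that*
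$$\#\mathcal E_r\le C\log^p(1/r),$$
*and every lag with $|\tau|\le T$ satisfies*
$$a_p^{-1}E\preceq\Gamma(\tau)+r^2I\preceq E\quad\text{for some }E\in\mathcal E_r.$$
*The constant $C$ depends only on $p,k,M,\beta,T$.*

For a diagonal variogram this is immediate, since each diagonal entry of $\Gamma_r$ has $O(L)$ dyadic sizes. The theorem says that arbitrary cross-covariances do not increase this order. In contrast, when $p\ge2$, approximating all matrices between $r^2I$ and $I$ in this way requires at least $c/r$ shapes.

### 3.2 Quantifying Roughness

For $r\ge0$ and $0<\delta\le1$, define
$$J(r,\delta)=\int_{\rho(x,y)\le\delta}\frac{dy}{\sqrt{\det(\Gamma(x,y)+r^2I)}},\tag{5}$$
where $dy$ is the volume measure. This integral does not depend on $x$.

Let $D\subset\Upsilon$ be compact with nonempty interior. The graph $\operatorname{Gr}Z(D)=\{(x,Z(x)):x\in D\}$ carries the maximum of the two coordinate distances.

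**Theorem 3.2.** *Almost surely, for small $r$,*
$$\frac{cL^{-2}}{r^pJ(r,1)}\le N_r(Z(D))\le\frac{CL^{3p/2}}{r^pJ(r,1)},$$
$$\frac{cL^{-2}}{r^pJ(r,r)}\le N_r(\operatorname{Gr}Z(D))\le\frac{CL^{3p/2}}{r^pJ(r,r)}.$$
*Moreover, almost surely,*
$$\dim_HZ(D)=p+\liminf_{r\to0}\frac{\log J(r,1)}{\log r},\qquad \dim_H\operatorname{Gr}Z(D)=p+\liminf_{r\to0}\frac{\log J(r,r)}{\log r}.$$
*The packing dimensions are given by the same formulas with $\limsup$.*

This identifies the contribution of each entry of the kernel. Add independent noise of variance $r^2$ to each component of an increment. Then $\det\Gamma_r$ is the product of the conditional variances of each noisy component given the preceding ones. The cross-covariances affect the dimensions only through this product.

The formula for the range is a Gaussian counterpart of the formula of Pruitt (1969) for Lévy processes, whose proof uses independent increments.

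### 3.3 Level Sets

**Theorem 3.3.** *Suppose that $K(1,0)$ is nonsingular.*

*(i) If $\limsup_{r\to0}L^{-3p/2}J(r,1)=\infty$, then $\mathbb P(z\in Z(D))=0$ for every $z\in\mathbb R^p$.*

*(ii) If $J(0,1)<\infty$, then $Z(D)$ has positive volume almost surely.*

*(iii) Suppose that $\int_{\rho(x,y)\le1}(\det\Gamma(x,y))^{-(1+\varepsilon)/2}\,dy<\infty$ for some $\varepsilon>0$. Then almost surely, for almost every $x\in D$,*
$$\dim_H\{y\in D:Z(y)=Z(x)\}=\liminf_{\delta\to0}\frac{\log J(0,\delta)}{\log\delta}.$$

Part (ii) is classical (Geman and Horowitz, 1980). Part (i) is its converse up to a logarithmic factor. Example 4.2 shows that no threshold on the growth of $J$ can close the gap.

### 3.4 Arbitrary Sets and Mean Functions

Let $A\subset\Upsilon$ be nonempty and compact, and let $f:A\to\mathbb R^p$ be continuous. Define
$$\kappa_r^f(x,y)=\frac{r^p}{\sqrt{\det\Gamma_r(x,y)}}\exp\Big(-\frac12|f(x)-f(y)|^2_{\Gamma_r(x,y)}\Big).$$
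For a probability measure $\mu$ on $A$, set $\mathcal I_r(\mu)=\iint\kappa_r^f\,d\mu\,d\mu$. Let $\operatorname{Cap}_r(A)=1/\inf_\mu\mathcal I_r(\mu)$.

**Theorem 3.4.** *Let $Y=f+Z$. Almost surely, for small $r$,*
$$cL^{-2}\operatorname{Cap}_r(A)\le N_r(Y(A))\le CL^{3p/2}\operatorname{Cap}_r(A).$$
*Moreover, almost surely,*
$$\dim_HY(A)=\sup_\mu\ \liminf_{r\to0}\frac{\log\mathcal I_r(\mu)}{\log r}.$$

Graphs are included. Embed $\Upsilon$ in $\mathbb R^{d+1+k}$, and apply the theorem to the process $(0,Z)$ with mean $(x,f(x))$.

**Corollary 3.5.** *The following hold almost surely.*

*(i) Let $Z'$ be another $p$-variate process as in Section 2, with variogram $\Gamma'\preceq C\Gamma$. Then $\dim_HZ'(A)\le\dim_HZ(A)$, and likewise for the graphs. In particular, for given marginal kernels, independent components maximize both dimensions.*

*(ii) $\dim_H(f+Z)(A)\ge\max\{\dim_Hf(A),\ \dim_HZ(A)\}$.*

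**Remark 3.1.** The proofs of Theorems 3.1 and 3.4 need only (4), with $\lambda$ $\sigma$-finite, and (1) at bounded lags. A continuous zero-mean Gaussian field with stationary increments on $\mathbb R^k$, vanishing at the origin, is the sum of a field satisfying (4) and an independent random linear map (Yaglom, 1987). After conditioning on this map and taking it as $f$, Theorem 3.4 applies to every such field with a locally Hölder variogram.

**Remark 3.2.** The lower bounds use the classical energy method (Mattila, 1995). The new content is Theorem 3.1 and the matching upper bounds. Covering by ellipsoids goes back to Falconer (1988), and scale-dependent capacities to the approach of Falconer (2021). Peres and Sousi (2016) treat mean functions for fractional Brownian motion. Lemma A.1 is in the spirit of the lemma of Chang (2002) and the sensitivity bounds of Langberg and Schulman (2010). Lemma A.3 uses leverage scores, as do Spielman and Srivastava (2011).

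## 4 Examples

**Example 4.1 (regularity exponents do not suffice).** Work on $\mathbb S^1$ with $p=2$. Fix $0<H<1$ and $b>1$. Put $n_j=2^{b^j}$ and $v_j=(1,1/j)^\top$, and choose $j_0\ge1$ so that $n_{j+1}\ge4n_j$ for $j\ge j_0$. Consider
$$K(\cos\theta)=\sum_{j\ge j_0}v_jv_j^\top\sum_{n_j\le n<n_{j+1}}n^{-1-2H}\cos n\theta.$$
For $0<\theta\le1$, the average of $1-\cos n\theta$ over $m\le n\le2m$ is comparable to $\min(1,m^2\theta^2)$. Hence $\Gamma=\sum_j\gamma_jv_jv_j^\top$, with
$$\gamma_j(\theta)\asymp\min\{\theta^2n_{j+1}^{2-2H},\ \theta^{2H},\ n_j^{-2H}\}.$$
Every $z\ne0$ satisfies $|z^\top v_j|\ge c_z/j$ for large $j$. Thus every nontrivial linear combination of the components has variogram $\theta^{2H+o(1)}$.

Let $\sigma_1^2\ge\sigma_2^2$ be the eigenvalues of $\Gamma(\theta)$, and write $\theta=n_j^{-u}$ with $1\le u\le b$. The identity $\det\Gamma=\sum_{i<l}\gamma_i\gamma_l\det(v_i,v_l)^2$ gives
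$$\sigma_1=\theta^{H+o(1)},\qquad\sigma_2=\theta^{\eta(u)+o(1)},\qquad \eta(u)=\frac{\min(u-1+H,\ bH)}{u}.$$
The maximum of $\eta$ is $\eta_*=bH/(1-H+bH)$.

For $1\le s\le2$ we have $r^2(\det\Gamma_r)^{-1/2}\le r^s/(\sigma_1\sigma_2^{s-1})$, and the two sides are comparable at $r=\sigma_2$. If $H+(s-1)\eta_*<1$, integration gives $r^2J(r,1)\le Cr^s$. If $H+(s-1)\eta_*>1$, integrate over $[\theta,2\theta]$ at the maximizing $u$, with $r=\sigma_2(\theta)$. This gives $r^2J(r,1)\ge r^s$ along a sequence tending to zero. By Theorem 3.2,
$$\dim_HZ(\mathbb S^1)=\min\Big\{2,\ 2-H+\frac{(1-H)^2}{bH}\Big\}.$$
Independent components of index $H$ give $\min(2,1/H)$. As $b$ varies, the dimension here takes every value strictly between $2-H$ and that number.

**Example 4.2 (the logarithms are needed).** Let $k=p$ and $Z_i=\xi_i\cos t_i+\xi_i'\sin t_i$, where $t$ is the Euclidean coordinate and the coefficients are independent standard Gaussians. Then $\Gamma=\operatorname{diag}(4\sin^2(h_i/2))$. Any fixed equivalence constant requires at least $cL^p$ shapes, so Theorem 3.1 is optimal.

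Here $J(r,1)\asymp L^p$, and the range has nonempty interior. The exponent $3p/2$ in Theorem 3.2 therefore cannot be lowered below $p$.

For two independent Ornstein–Uhlenbeck processes on $\mathbb R$, we have $J(r,1)\asymp L$, and the range has zero area, as for planar Brownian motion. So for $p=2$, a process with $J\asymp L$ misses points while one with $J\asymp L^2$ hits them.

**Example 4.3 (stationarity is needed).** Let $Z(t)=\xi t$ on $\mathbb R^2$, with $\xi$ a scalar standard Gaussian. The variogram $\Gamma(h)=hh^\top$ takes at least $c/r$ shapes. Also $J(r,1)\asymp1/r$, so the formula of Theorem 3.2 would give dimension $1$ for the range. The true value is $2$.

Extending Corollary 3.5(ii) to random linear maps would imply the Kakeya set conjecture in $\mathbb R^{p+1}$, which for $p=2$ is the theorem of Wang and Zahl (2025). Indeed, let $B$ be compact and contain a unit segment in every direction. For some interval $U$, the compact set
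$$A=\{(a,b)\in\mathbb R^{2p}:|b|\le1,\ (a+sb,s)\in B\text{ for all }s\in U\}$$
has a $b$-projection of positive volume. Taking $f=a$ and $Z=\xi b$ would show that almost every slice of $B$ over $U$ has dimension $p$. This forces $\dim_HB=p+1$.

## 5 Conclusions

For Hölder continuous kernels that are isotropic on the sphere and stationary on the Euclidean factor, the integral (5) determines the dimensions of the range and graph. No restriction on the cross-covariances is needed.

Two questions remain. The best logarithmic exponent in the upper bounds of Theorem 3.2 lies between $p$ and $3p/2$, and we have not determined it. Isotropic tangent vector fields on the sphere are not covered, because their increment ellipsoids rotate with the pair of points.

## A Appendix

### A.1 Technical Lemmas

In Lemmas A.1–A.3, $\Gamma$ is any finite-valued function of the form (4), and $T,r>0$ are fixed. For $0<R\le\infty$, set
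$$w_R(\tau)=\exp\Big(-\frac{\gamma(\tau)}{R^2}-\frac{|\tau|^2}{T^2}\Big),\qquad W(R)=\int w_R\,d\tau,\qquad\nu_R=\frac{w_R\,d\tau}{W(R)}.$$
Define also
$$\bar g_R(\omega)=\int g_\omega\,d\nu_R,\qquad\Delta_R=\frac1{R^2}\int\bar g_R\,d\lambda=\frac1{R^2}\int\gamma\,d\nu_R,\qquad\Lambda=\log\frac{W(\infty)}{W(r)}.$$

**Lemma A.1.** *(i) If $|\sigma|\le T$ and $\gamma(\sigma)\le R^2$, then $g_\omega(\sigma)\le32\,\bar g_R(\omega)$ for every $\omega$.*

*(ii) $\sum_{j\ge0}\Delta_{2^jr}\le\frac43\Lambda$.*

*Proof.* (i) The addition formula for the cosine gives
$$g_\omega(\tau+\sigma)+g_\omega(\tau-\sigma)=2g_\omega(\tau)+2g_\omega(\sigma)-g_\omega(\tau)g_\omega(\sigma).$$
Integrate against $\lambda$ and use the parallelogram law. The function $q=-\log w_R$ then satisfies
$$q(\tau+\sigma)+q(\tau-\sigma)\le2q(\tau)+2q(\sigma)\le2q(\tau)+4.$$
So for each $\tau$, the inequality $w_R(\tau)\le e^2w_R(\tau\pm\sigma)$ holds for at least one sign. For both signs, $g_\omega(\sigma)\le2g_\omega(\tau)+2g_\omega(\tau\pm\sigma)$. Therefore
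$$g_\omega(\sigma)w_R(\tau)\le2(g_\omega w_R)(\tau)+2e^2\big[(g_\omega w_R)(\tau+\sigma)+(g_\omega w_R)(\tau-\sigma)\big].$$
Integrate in $\tau$, and note that $2+4e^2<32$.

(ii) Jensen's inequality gives
$$\frac{W(2R)}{W(R)}=\int e^{3\gamma/(4R^2)}\,d\nu_R\ge e^{3\Delta_R/4}.$$
Take logarithms and sum over $R=2^jr$. The sum telescopes. $\square$

**Lemma A.2.** *Let $Q\preceq2R^2I$ be positive definite, and let $v$ be a unit vector with $v^\top Q^{-1}v\le8p/R^2$. Put $\Pi=I-vv^\top$. Then $Q$ and $R^2vv^\top+\Pi Q\Pi$ are $42p$-equivalent.*

*Proof.* Write $z=\langle z,v\rangle v+\Pi z$, and apply the triangle inequality for the norm $(z^\top Qz)^{1/2}$. Since $v^\top Qv\le2R^2$, we obtain
$$Q\preceq4R^2vv^\top+2\Pi Q\Pi,\qquad\Pi Q\Pi\preceq2Q+4R^2vv^\top.$$
The first inequality is one half of the claim. The hypothesis on $v$ is equivalent to $R^2vv^\top\preceq8pQ$, so the second gives $R^2vv^\top+\Pi Q\Pi\preceq(2+40p)Q$. $\square$

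**Lemma A.3.** *Put $\alpha_0=1$ and $\alpha_p=(42p)^2\alpha_{p-1}$. Suppose that $|\tau_1|,\dots,|\tau_m|\le T$, and that no two of the matrices $Q_i=\Gamma_r(\tau_i)$ are $\alpha_p$-equivalent. Then*
$$m\le(1+342\Lambda)^p.$$

*Proof.* We use induction on $p$. In dimension zero there is only one matrix, so $m\le1$.

Let $p\ge1$. At most one index has $\gamma(\tau_i)\le r^2$, because then $r^2I\preceq Q_i\preceq2r^2I$. Every other index satisfies
$$R^2/4<\gamma(\tau_i)\le R^2$$
for a unique $R=2^jr$ with $j\ge1$, and then $Q_i\preceq2R^2I$. Fix an $R$ for which the number $m_R$ of such indices is positive.

*Finding a common direction.* For each of these indices, the measure $\lambda_i=g_\omega(\tau_i)\lambda$ has mass $\gamma(\tau_i)>R^2/4$. By (4),
$$\int v^\top Q_i^{-1}v\,d\lambda_i=\operatorname{tr}\big(Q_i^{-1}\Gamma(\tau_i)\big)\le p.$$
By Markov's inequality, the set
$$G_i=\{(\omega,v):v^\top Q_i^{-1}v\le8p/R^2\}$$
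has $\lambda_i(G_i)\ge R^2/8$. Lemma A.1(i) gives $\lambda_i\le32\,\bar g_R\lambda$. Thus each $G_i$ has measure at least $R^2/256$ for the measure $\bar g_R\lambda$, which does not depend on $i$ and has total mass $R^2\Delta_R$. Consequently, some point $(\omega,v)$ lies in at least $m_R/(256\Delta_R)$ of the sets $G_i$.

*Removing that direction.* Keep only these indices, and restrict the quadratic forms $Q_i$ to $v^\perp$. No two of the restrictions are $\alpha_{p-1}$-equivalent. Otherwise, by Lemma A.2, the corresponding $Q_i$ would be $\alpha_p$-equivalent.

The restriction of $\Gamma$ to $v^\perp$ again has the form (4), as one sees by projecting and renormalizing the unit vectors. Its trace is at most $\gamma$, so its value of $\Lambda$ is no larger. The induction hypothesis gives
$$m_R\le256\,\Delta_R\,(1+342\Lambda)^{p-1}.$$
Summing over $R$ with Lemma A.1(ii),
$$m\le1+342\Lambda(1+342\Lambda)^{p-1}\le(1+342\Lambda)^p.\qquad\square$$

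**Lemma A.4.** *Let $A\subset\Upsilon$ be compact. Almost surely, for small $r$,*
$$|Z(x)-Z(y)|_{\Gamma_r(x,y)}\le C\sqrt L\qquad\text{for all }x,y\in A.\tag{6}$$

*Proof.* Since $\Gamma_r\preceq\Gamma_{2r}\preceq4\Gamma_r$, it suffices to consider dyadic $r$. Take an $r^{2/\beta}$-net of $A$ with at most $Cr^{-2(d+k)/\beta}$ points.

For net points $x',y'$, the Gaussian vector $X=\Gamma_r(x',y')^{-1/2}(Z(x')-Z(y'))$ has covariance at most $I$. Hence $\mathbb Ee^{|X|^2/4}\le2^{p/2}$ and $\mathbb P(|X|^2>C_1L)\le2^{p/2}r^{C_1/4}$. For large $C_1$, a union bound and the Borel–Cantelli lemma prove (6) on the nets.

By (1) and Kolmogorov's criterion, $Z$ is almost surely Hölder continuous on $A$ of every order below $\beta$. Let $x',y'$ be net points nearest to $x,y$. For small $r$, both $|Z(x)-Z(x')|$ and $|Z(y)-Z(y')|$ are at most $r$, and
$$\Gamma_r(x',y')\preceq3\Gamma(x,y)+(6Mr^4+r^2)I\preceq3\Gamma_r(x,y).$$
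The left side of (6) is therefore at most $2+\sqrt{3C_1L}$. $\square$

**Lemma A.5.** *Let $X$ be a random continuous map from a compact set $A$ into $\mathbb R^p$ or $\Upsilon\times\mathbb R^p$. For a probability measure $\mu$ on $A$, put*
$$e_r(\mu)=\iint\mathbb P\big(\operatorname{dist}(X(x),X(y))\le r\big)\,\mu(dx)\,\mu(dy).$$
*Almost surely, for small $r$, we have $N_r(X(A))\ge cL^{-2}/\inf_\mu e_r(\mu)$. For each fixed $\mu$, almost surely,*
$$\dim_HX(A)\ge\liminf_{r\to0}\frac{\log e_r(\mu)}{\log r}.$$

*Proof.* The Cauchy–Schwarz inequality gives
$$(\mu\times\mu)\{\operatorname{dist}(X(x),X(y))\le r\}\ge1/N_r(X(A)).$$
Hence $\mathbb E[1/N_r(X(A))]\le\inf_\mu e_r(\mu)$. Markov's inequality and the Borel–Cantelli lemma prove the first claim for dyadic $r$. It extends to all small $r$, because $e_r$ is nondecreasing in $r$ and $N_{2r}\ge cN_r$.

If $s>0$ is below the stated lower limit, then
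$$\mathbb E\iint\operatorname{dist}(X(x),X(y))^{-s}\,d\mu\,d\mu\le1+C\sum_{j\ge0}2^{js}e_{2^{-j}}(\mu)<\infty.$$
A set carrying a nonzero measure of finite $s$-energy has Hausdorff dimension at least $s$ (Mattila, 1995, Chapter 8). $\square$

### A.2 Proofs of the Main Statements

We use the following elementary bound, obtained by subdividing along principal axes. For $E\succeq r^2I$ and $u\ge1$,
$$N_r\big(\{z:|z-z_0|_E\le u\}\big)\le Cu^pr^{-p}\sqrt{\det E}.\tag{7}$$

**Proof of Theorem 3.1.** By (1), we have $w_r\ge e^{-2}$ on the ball of radius $\min\{T,(r^2/M)^{1/(2\beta)}\}$. Hence $\Lambda\le CL$.

Choose a maximal family of matrices $Q_i=\Gamma_r(\tau_i)$, with $|\tau_i|\le T$, no two of which are $\alpha_p$-equivalent. By Lemma A.3, it has at most $CL^p$ members. By maximality, every $\Gamma_r(\tau)$ with $|\tau|\le T$ is $\alpha_p$-equivalent to one of them. Take $\mathcal E_r=\{\alpha_pQ_i\}$ and $a_p=\alpha_p^2$. $\square$

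**Proof of Theorem 3.2.**

*Step 1: a deterministic cover.* Fix $r$ and $\delta$, and apply Theorem 3.1 with $T=1$. For $E\in\mathcal E_r$, let
$$U_E(x)=\{y\in\Upsilon:\rho(x,y)\le\delta,\ \Gamma_r(x,y)\preceq E\}.$$
By isotropy and stationarity, its volume $V_E$ does not depend on $x$. Theorem 3.1 gives
$$J(r,\delta)\le a_p^{p/2}\sum_{E\in\mathcal E_r}\frac{V_E}{\sqrt{\det E}}.$$
We can therefore fix $E$ with $V_E/\sqrt{\det E}\ge cL^{-p}J(r,\delta)$.

Choose a maximal family $x_1,\dots,x_m\in D$ for which the sets $U_E(x_i)$ are disjoint. These sets lie within distance $1$ of $D$, so $mV_E\le C$. Thus
$$m\sqrt{\det E}\le\frac{CL^p}{J(r,\delta)}.\tag{8}$$
For each $y\in D$, the set $U_E(y)$ meets some $U_E(x_i)$. By (2), the sets
$$D_i=\{y\in D:\rho(x_i,y)\le2\delta,\ \Gamma_r(x_i,y)\preceq4E\}$$
cover $D$.

*Step 2: upper bounds.* By Lemma A.4, almost surely, for small $r$ and every $\delta$,
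$$Z(D_i)\subset\{z:|z-Z(x_i)|_E\le C_2\sqrt L\}\qquad\text{for all }i.\tag{9}$$
By (7) and (8), these ellipsoids can be covered using, in total, at most $CL^{3p/2}/(r^pJ(r,\delta))$ sets of diameter $r$. Taking $\delta=1$ bounds the range. Taking $\delta=r$ bounds the graph, since each $D_i$ is then covered by boundedly many sets of diameter $r$.

Hausdorff dimension is at most lower box dimension, and packing dimension is at most upper box dimension. This proves all the upper bounds.

*Step 3: lower bounds.* Let $B\subset D$ be a closed ball of positive diameter at most $1$, and let $\mu$ be its normalized volume. By (3),
$$\mathbb P(|Z(x)-Z(y)|\le2r)\le e^2r^p(\det\Gamma_r(x,y))^{-1/2}.\tag{10}$$
Thus $e_r(\mu)\le Cr^pJ(r,1)$ for the range, and $e_r(\mu)\le Cr^pJ(r,r)$ for the graph. Lemma A.5 gives the lower bounds on covering numbers and Hausdorff dimensions.

For packing dimension, let $X$ denote either $Z$ or the graph map. Take a countable family of closed balls $B'\subset B$ such that every nonempty relatively open subset of $B$ contains one. The covering estimates show that, almost surely, $X(B)$ and all the sets $X(B')$ have the same upper box dimension, given by the stated upper limit.

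By continuity, every nonempty relatively open subset of $X(B)$ contains some $X(B')$. If all nonempty relatively open subsets of a compact set have the same upper box dimension, that value is its packing dimension (Falconer, 2014, Chapter 3). This completes the proof. $\square$

**Proof of Theorem 3.3.** Use the cover from Step 1 above. Let $n_z(r,\delta)$ count the indices $i$ with $|Z(x_i)-z|_E\le C_2\sqrt L$. The vectors $Z(x_i)$ have a common bounded density, so (8) gives
$$\mathbb E\,n_z(r,\delta)\le CmL^{p/2}\sqrt{\det E}\le\frac{CL^{3p/2}}{J(r,\delta)}.\tag{11}$$
By (9), almost surely, for small $r$ and all $z$, the level set $D\cap Z^{-1}(z)$ is covered by $n_z(r,\delta)$ balls of radius $2\delta$.

*Part (i).* Along a sequence $r\to0$, the right side of (11) with $\delta=1$ tends to zero. By Fatou's lemma, the integer $n_z(r,1)$ almost surely vanishes for arbitrarily small $r$. The level set is then empty.

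*Part (ii) and the lower bound in (iii).* Assume $J(0,1)<\infty$, and let $s_*$ be the lower limit in (iii). Take $s=0$ or $0<s<s_*$. A dyadic decomposition gives
$$\int_{\rho(x,y)\le1}\rho(x,y)^{-s}(\det\Gamma(x,y))^{-1/2}\,dy<\infty.$$
Cover $D$ by finitely many closed balls of diameter at most $1$. Let $\mu$ be volume restricted to the part of $D$ in one of them. Let $\mu_{z,r}$ be the restriction of $\mu$ to $\{|Z-z|\le r\}$, divided by the volume of an $r$-ball in $\mathbb R^p$. By (10),
$$\mathbb E\int_{\mathbb R^p}\iint\rho^{-s}\,d\mu_{z,r}\,d\mu_{z,r}\,dz\le C\iint\rho^{-s}(\det\Gamma)^{-1/2}\,d\mu\,d\mu<\infty,\tag{12}$$
uniformly in $r$.

Take $s=0$ and apply Fatou's lemma. Almost surely, the ball averages of the image measure $Z_*\mu$ are bounded in $L^2$ along a sequence $r\to0$. Hence $Z_*\mu$ has a density $\ell$, which proves (ii).

Now take $0<s<s_*$. For almost every $z$, the mass of $\mu_{z,r}$ tends to $\ell(z)$. By (12) and Fatou's lemma, almost surely and for almost every $z$, its $s$-energy is bounded along a subsequence. A weak limit is carried by $D\cap Z^{-1}(z)$, has mass $\ell(z)$, and has finite $s$-energy by lower semicontinuity. So the level set has dimension at least $s$ for $Z_*\mu$-almost every $z$. Letting $s$ increase to $s_*$ along a sequence gives the lower bound.

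*The upper bound in (iii).* Where $\Gamma\succeq r^2I$, we have $\det\Gamma_r\le2^p\det\Gamma$. Elsewhere, $(\det\Gamma)^{-1/2}\ge c/r$, because $\Gamma$ is bounded. The integrability assumption therefore gives
$$J(0,\delta)\le2^{p/2}J(r,\delta)+Cr^\varepsilon.$$
Also $J(0,\delta)\ge c\delta^{d+k}$. Taking $r=\delta^{(d+k+1)/\varepsilon}$, we get $J(r,\delta)\ge cJ(0,\delta)$ for small $\delta$.

For $s>s_*$, inequality (11) now shows that $\mathbb E[\delta^sn_z(r,\delta)]\to0$ along a sequence $\delta\to0$. By Fatou's lemma and Fubini's theorem, almost surely, $\dim_H(D\cap Z^{-1}(z))\le s$ for almost every $z$. Since each $Z_*\mu$ is absolutely continuous, this holds at $z=Z(x)$ for almost every $x\in D$. Let $s$ decrease to $s_*$ along a sequence. $\square$

**Proof of Theorem 3.4.** By (3), we have $\mathbb P(|Y(x)-Y(y)|\le r)\le e^{1/2}\kappa_r^f(x,y)$. Lemma A.5 gives the lower bound on $N_r$. Applied to a sequence of measures approaching the supremum, it also gives the lower bound on dimension.

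For the upper bounds, fix a realization and a scale at which (6) holds. We claim that every probability measure $\mu$ on $A$ satisfies
$$\mathcal I_r(\mu)\le CL^{3p/2}S,\qquad\text{where }S=\sup_z\mu\{y:|Y(y)-z|\le r\}.\tag{13}$$

Fix $x\in A$. Apply Theorem 3.1 with $T\ge\operatorname{diam}A$, and divide the points $y$ into at most $CL^p$ classes according to the shape $E$ of $\Gamma_r(x,y)$. Within one class, consider the points with
$$j-1\le|f(x)-f(y)|_E<j,\qquad j=1,2,\dots$$
They satisfy
$$\kappa_r^f(x,y)\le Cr^p(\det E)^{-1/2}e^{-(j-1)^2/2}.$$
By (6), they also satisfy $|Y(x)-Y(y)|_E\le Cj\sqrt L$. By (7), their total $\mu$-measure is therefore at most
$$Cj^pL^{p/2}r^{-p}\sqrt{\det E}\;S.$$
Multiply these two bounds, sum over $j$ and over the classes, and integrate in $x$. This proves (13).

Choose a maximal $3r$-separated subset of $Y(A)$. It has $n\ge cN_r(Y(A))$ points. Pick one preimage of each, and let $\mu$ be uniform on these preimages. Then $S\le1/n$, so (13) gives $n\le CL^{3p/2}\operatorname{Cap}_r(A)$.

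Finally, let $0<s<\dim_HY(A)$. Frostman's lemma provides a probability measure on $Y(A)$ whose $r$-balls have mass $O(r^s)$. Since $A$ is compact and $Y$ is continuous, this measure is the image of a probability measure $\mu$ on $A$ (Mattila, 1995, Theorems 8.8 and 1.20). By (13), $\mathcal I_r(\mu)=O(L^{3p/2}r^s)$.

The measure $\mu$ depends on the realization, but the supremum in the theorem is a deterministic number and ranges over all measures. It is therefore at least $s$. $\square$

**Proof of Corollary 3.5.** (i) If $\Gamma'\preceq C\Gamma$ with $C\ge1$, then $\det\Gamma_r'\le C^p\det\Gamma_r$. Apply Theorem 3.4 with $f=0$ for the ranges. For the graphs, both kernels acquire the same extra factor $\exp(-|x-y|^2/(2r^2))$, so the same comparison applies. The last assertion follows from $\Gamma\preceq p\operatorname{diag}(\Gamma_{11},\dots,\Gamma_{pp})$.

(ii) Since $\kappa_r^f\le\kappa_r^0$, Theorem 3.4 gives $\dim_H(f+Z)(A)\ge\dim_HZ(A)$.

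The proof of (13) uses only that $Y-f$ obeys (6), which the zero function also does. Thus (13) remains true with $f$ in place of $Y$ in the definition of $S$. For $0<s<\dim_Hf(A)$, lift a Frostman measure from $f(A)$ to a measure $\mu$ on $A$. Then $\mathcal I_r(\mu)=O(L^{3p/2}r^s)$, and Theorem 3.4 gives $\dim_H(f+Z)(A)\ge s$. $\square$
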